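# The exact worst-case accuracy of schemes of bounded nesting depth for common fixed points of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study schemes for common fixed points of two or more nonexpansive self-mappings of a real Hilbert space. The mappings may be composed without limit, but the results may be recombined only $d$ times in succession. The error of a point is its largest distance to the individual fixed point sets, and $R$ is the distance from the starting point to their intersection. For affine recombinations, we prove that the best worst-case error is exactly $R/(1+\sqrt d)$. In infinite dimensions, the same value is exact for deterministic methods that inspect the full orbits of finitely many arbitrary points in each of $d$ rounds. An idealized hybrid projection method attains it, and the lower bound comes from two nonexpansive retractions built from sorting. As applications, we show that Peng's asymptotic regularity condition cannot in general be achieved at bounded depth without changing the solution set, and that two special cases of his schemes have the optimal order $n^{-1/2}$ among deterministic methods in infinite dimensions.

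**Keywords:** Common fixed point, Nonexpansive retraction, W-mapping, Cesàro mean, Hybrid method, Lower bound

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $\{T_i\}_{i\in I}$ is a finite or infinite family of nonexpansive self-mappings of $H$ with a common fixed point. Starting from $x\in H$, one wants to solve the following problem:

$$\text{Find a point of }\ \Omega=\bigcap_{i\in I}\operatorname{Fix}(T_i).\tag{1.1}$$

We put $R=\operatorname{dist}(x,\Omega)$ and measure the error of a point $y$ by

$$\Delta(y)=\sup_{i}\operatorname{dist}(y,\operatorname{Fix}(T_i))\qquad\text{or}\qquad \operatorname{Res}(y)=\sup_i\|y-T_iy\|.$$

We always have $\operatorname{Res}\le2\Delta$. If every $T_i$ is a retraction, that is, $T_i^2=T_i$, then also $\Delta\le\operatorname{Res}$.

A standard tool for (1.1) is the W-mapping (see Shimoji and Takahashi [2]). It is the mapping $W_n=U_{n,1}$, where $U_{n,n+1}$ is the identity and

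$$U_{n,k}z=\lambda_kT_kU_{n,k+1}z+(1-\lambda_k)z,\qquad 0<\lambda_k<1.$$

Thus $W_n$ consists of $n$ convex combinations, each nested inside the next. Peng [1] asked whether this construction can be avoided. Building on O'Hara et al. [3], he proved strong and weak convergence theorems for extragradient schemes driven by nonexpansive mappings $S_1,S_2,\dots$ such that

$$\lim_{n\to\infty}\ \sup_{z\in K}\|S_nz-S_i(S_nz)\|=0\quad\text{for every } i \text{ and every bounded set }K.\tag{$*$}$$

His example for $(*)$ is the sequence of Cesàro means $S_n=\frac1n\sum_{j=0}^{n-1}T^j$ of one mapping. These use long compositions, but only one convex combination.

To compare such constructions, call any finite composition of the $T_i$, including the identity, a *word*. Let $O(X)$ be the set of images of the points of $X$ under all words. Put $K_0=E_0=\{x\}$ and

$$K_{j+1}=\overline{\operatorname{conv}}\ O(K_j),\qquad E_{j+1}=\overline{\operatorname{aff}}\ O(E_j).\tag{1.2}$$

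We say that the points of $E_d$ have *depth at most $d$*. Cesàro means of $x$ lie in $K_1$, and $W_nx$ lies in $K_n$. The larger sets $E_d$ also allow reflections, inertia and extrapolation, with coefficients chosen in any way.

In many cases depth one is enough, in the sense that $K_1$ meets $\Omega$. Baillon [4] proved this for one mapping. On a bounded domain, the residual of the $n$th Cesàro mean is $O(n^{-1/2})$; see Brézis and Browder [5] and Freund and Kohlenbach [6]. Takahashi [7] extended Baillon's theorem to amenable semigroups, which include commuting families. Alaoglu and Birkhoff [8] treated arbitrary families of linear contractions, and the results of Bruck and Reich [9] cover finite families of averaged mappings. Some such hypothesis is needed. For $T_iz=\|z\|u_i$ in the plane, with unit vectors $u_1\ne\pm u_2$ and $x=u_1$, the set $K_1$ misses $\Omega=\{0\}$. In that example, however, $E_2$ already contains the solution.

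Sharp bounds are known for one mapping when every evaluation is counted. Lieder [10] showed that $n$ steps of Halpern's iteration give residual at most $2R/(n+1)$, and Park and Ryu [11] proved a matching lower bound. For two metric projections, Nesterov's method [12] applied to the sum of the squared distances also gives error $O(R/n)$. Neither setting can yield a lower bound on depth, since in both of them $K_1$ meets $\Omega$. This leads to the following question: how accurately can (1.1) be solved at depth $d$ for a general family?

We show that the worst-case answer is exactly $R/(1+\sqrt d)$, whether there are two mappings or infinitely many. In infinite dimensions, a deterministic method gains nothing by leaving the affine hull. We also show that a positive nonincreasing sequence is a lower bound at all depths for one fixed problem if and only if it is square summable. Section 4 applies these results to condition $(*)$ and to the schemes of [1].

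Our upper bound starts from the hybrid method of Nakajo and Takahashi [13], in the shrinking form of Takahashi et al. [14]. To pass from affine schemes to arbitrary methods, we use the resisting oracle technique of Nemirovsky and Yudin [15]. The main new ingredient is a pair of sorting retractions for which compositions give no more information than single evaluations.

## 2. Preliminaries

We write $P_D$ for the metric projection onto a nonempty closed convex set $D$. It is nonexpansive and satisfies

$$\|z-q\|^2\ge\|z-P_Dz\|^2+\|P_Dz-q\|^2\qquad(z\in H,\ q\in D).\tag{2.1}$$

Equality holds when $D$ is an affine subspace.

If $T$ is nonexpansive, then $\operatorname{Fix}(T)$ is closed and convex, hence weakly closed. By the demiclosedness principle, $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$ imply $Tz=z$. These facts can be found in [16].

A *method with $d$ rounds* is a deterministic procedure of the following kind. It is given $x$. In each round, it names finitely many points of $H$ and is told their images under every word. After $d$ rounds, it returns a point $y\in H$. The named points and the output may be arbitrary functions of the information received earlier. In particular, any deterministic algorithm that makes at most $d$ evaluations is a method with $d$ rounds.

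Three standard lemmas will be used.

**Lemma 2.1.** [4] Let $T:H\to H$ be nonexpansive with a fixed point, and let $z\in H$. Then the Cesàro means of $\{T^nz\}$ converge weakly to a fixed point of $T$. In particular, $\overline{\operatorname{conv}}\{T^nz:n\ge0\}$ meets $\operatorname{Fix}(T)$.

**Lemma 2.2.** Let $X\subset H$ be nonempty and bounded, and put $r(q)=\sup_{z\in X}\|z-q\|$. Then $r$ has a unique minimizer $c$, the Chebyshev centre of $X$. It lies in $\overline{\operatorname{conv}}\,X$, and

$$r(c)^2+\|c-q\|^2\le r(q)^2\qquad(q\in H).$$

**Proof.** The continuous function $r(q)^2-\|q\|^2$ is a supremum of affine functions. Hence $r^2$ is strongly convex, which gives the unique minimizer and the inequality. Projecting $c$ onto $\overline{\operatorname{conv}}\,X$ does not increase $r$, so $c$ lies in that set. ∎

**Lemma 2.3.** The mapping $u\mapsto u^*$ that arranges the coordinates of $u\in\mathbb R^m$ in nondecreasing order is nonexpansive.

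**Proof.** It preserves norms, and $\langle u^*,v^*\rangle\ge\langle u,v\rangle$ by the rearrangement inequality [17]. ∎

## 3. The main results

We begin with the upper bound. The method is a hybrid projection scheme followed by one averaging step. It is idealized, because it uses whole orbits.

**Theorem 3.1.** For each $d\ge1$, there is a method with $d$ rounds, naming one point per round, with the following property. For every family of nonexpansive self-mappings of $H$ with $\Omega\neq\emptyset$ and every $x\in H$, its output $y$ satisfies

$$y\in E_d\qquad\text{and}\qquad\Delta(y)\le\frac{R}{1+\sqrt d}.$$

**Proof.** Put $x_0=x$ and $C_0=H$. In round $j=1,\dots,d$, name $x_{j-1}$ and set

$$\begin{cases}X_j=O(\{x_0,\dots,x_{j-1}\}),\\ C_j=\{q\in H:\ \|T_iz-q\|\le\|z-q\|\ \text{ for all } z\in X_j,\ i\in I\},\\ x_j=P_{C_j}x.\end{cases}\tag{3.1}$$

The sets $C_j$ are closed, convex and decreasing, and they contain $\Omega$. Since $X_j$ is invariant under every $T_i$, no word increases the distance from a point of $X_j$ to a point of $C_j$.

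We check by induction that $x_j\in E_j$. If this holds for all smaller indices, then $X_j\subset E_j$. The equality case of (2.1) shows that $q\in C_j$ implies $P_{E_j}q\in C_j$. Moreover, $P_{E_j}q$ is no farther from $x$ than $q$ is. Taking $q=x_j$ gives $x_j=P_{E_j}x_j$.

Let $p=P_\Omega x$ and $\delta_j=\|x_j-x_{j-1}\|$. Since $x_j\in C_{j-1}$ and $p\in C_d$, inequality (2.1) gives

$$\|x_j-x\|^2\ge\|x_{j-1}-x\|^2+\delta_j^2,\qquad R^2\ge\|x_d-x\|^2+\|p-x_d\|^2.$$

Fix an index $j$ for which $\delta=\delta_j$ is smallest. Adding these inequalities, we obtain

$$d\,\delta^2+\|p-x_d\|^2\le R^2.\tag{3.2}$$

Because $x_j\in C_j$, the orbit $O(x_{j-1})$ lies in the closed ball of radius $\delta$ about $x_j$.

Next we construct, from the information received, a point $c\in E_d$ with the following property: for each $i$, there is $z_i\in\operatorname{Fix}(T_i)$ such that

$$\|z_i-c\|\le\delta\qquad\text{and}\qquad\langle z_i-c,\,q-q'\rangle=0\quad(q,q'\in C_d).\tag{3.3}$$

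Consider pairs $\alpha=(\Gamma,\eta)$, where $\Gamma\subset C_d$ is finite and $\eta>0$. Direct them by enlarging $\Gamma$ and decreasing $\eta$. Choose $v_\alpha\in O(x_{j-1})$ at which $\sum_{q\in\Gamma}\|v-q\|^2$ is within $\eta$ of its infimum over $v\in O(x_{j-1})$. Applying a word to $v_\alpha$ increases no term of this sum, and decreases the sum by at most $\eta$. Hence

$$0\le\|v_\alpha-q\|^2-\|v-q\|^2\le\eta\qquad(v\in O(v_\alpha),\ q\in\Gamma).$$

Subtracting the expressions for $q$ and $q'$ gives

$$|\langle v-v_\alpha,\,q-q'\rangle|\le\eta/2\qquad(q,q'\in\Gamma).$$

This extends to all $v$ in $M_\alpha=\overline{\operatorname{conv}}\ O(v_\alpha)$.

Let $c_\alpha\in M_\alpha$ be the Chebyshev centre of $O(v_\alpha)$. That orbit lies in a ball of radius $\delta$, so every point of $M_\alpha$ is within $\delta$ of $c_\alpha$. By Lemma 2.1, there are points $z_{i,\alpha}\in M_\alpha\cap\operatorname{Fix}(T_i)$. They satisfy

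$$\|z_{i,\alpha}-c_\alpha\|\le\delta,\qquad|\langle z_{i,\alpha}-c_\alpha,\,q-q'\rangle|\le\eta\quad(q,q'\in\Gamma).$$

Let $c$ be a weak cluster point of the bounded net $\{c_\alpha\}\subset E_d$. For a given $i$, pass to a subnet along which $c_\alpha\rightharpoonup c$ and $z_{i,\alpha}$ converges weakly to a point $z_i$. Then $z_i\in\operatorname{Fix}(T_i)$, and (3.3) follows.

The method returns

$$y=\frac{\sqrt d\,c+x_d}{1+\sqrt d}\in E_d.$$

By convexity, $(\sqrt d\,z_i+p)/(1+\sqrt d)$ is a fixed point of $T_i$. The vectors $c-z_i$ and $x_d-p$ are orthogonal by (3.3). Therefore (3.2) yields

$$\operatorname{dist}(y,\operatorname{Fix}(T_i))^2\le\frac{d\,\|c-z_i\|^2+\|x_d-p\|^2}{(1+\sqrt d)^2}\le\frac{R^2}{(1+\sqrt d)^2}$$

for every $i$. ∎

We now construct the extremal example. Fix $d\ge1$, $h>0$ and $\rho\ge0$. Define $G:\mathbb R^{d+2}\to\mathbb R^{d+2}$ by

$$Gz=(s_1,\dots,s_{d+1},z_{d+2}),$$

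where $s_1\le\dots\le s_{d+1}$ are the numbers $\min\{|z_l|,h\}$, $1\le l\le d+1$, in sorted order. Let $J$ be the reflection that changes the sign of the coordinate $z_{d+1}$. Put

$$\begin{cases}D=\{z:\ 0\le z_1\le\dots\le z_{d+1}\le h,\ \ hz_{d+2}=\rho z_{d+1}\},\\ T_1=P_DG,\qquad T_2=JT_1,\\ \xi=(h,\dots,h,0,\rho).\end{cases}\tag{3.4}$$

For $0\le j\le d$, let

$$L_j=\{z:\ z_l=h\ \text{ for } j<l\le d,\ \ z_{d+2}=\rho\}=\xi+\operatorname{span}\{e_1,\dots,e_j,e_{d+1}\}.$$

**Lemma 3.1.** The mappings in (3.4) have the following properties.

(a) $T_1$ and $T_2$ are nonexpansive retractions onto $D$ and $JD$. Their only common fixed point is $0$, and $T_iT_k=T_i$ for $i,k\in\{1,2\}$.

(b) If $j<d$ and $z\in L_j$, then $T_1z,T_2z\in L_{j+1}$ and $(T_1z)_{d+1}=h$.

(c) If $y\in L_d$, then $\Delta(y)\ge h\rho/\sqrt{h^2+\rho^2}$.

**Proof.** (a) By Lemma 2.3, $G$ is nonexpansive. It fixes every point of $D$, and $GJ=G$. Thus $T_1$ is a nonexpansive retraction onto $D$ with $T_1J=T_1$. It follows that $T_2$ is a nonexpansive retraction onto $JD$ and that $T_1T_k=T_1$ for $k=1,2$. Applying $J$ gives $T_2T_k=T_2$. A point of $D\cap JD$ has $z_{d+1}=0$, and the definition of $D$ then forces $z=0$.

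(b) At least $d-j\ge1$ of the $d+1$ numbers being sorted equal the largest possible value $h$. Hence $s_l=h$ for $j+2\le l\le d+1$. Since $z_{d+2}=\rho$, we get $Gz\in D\cap L_{j+1}$. Therefore $T_1z=Gz$. Finally, $JL_{j+1}=L_{j+1}$.

(c) The sets $D$ and $JD$ lie in the hyperplanes $hz_{d+2}-\rho z_{d+1}=0$ and $hz_{d+2}+\rho z_{d+1}=0$, respectively. The distances from $y$ to these hyperplanes are

$$\frac{\rho\,|h-y_{d+1}|}{\sqrt{h^2+\rho^2}}\qquad\text{and}\qquad\frac{\rho\,|h+y_{d+1}|}{\sqrt{h^2+\rho^2}}.$$

The larger of the two is at least $h\rho/\sqrt{h^2+\rho^2}$. ∎

This example matches Theorem 3.1 for every $d$.

**Theorem 3.2.** Let $d\ge1$ and $R>0$. There are two nonexpansive retractions of $\mathbb R^{d+2}$ with $\Omega=\{0\}$, and a starting point $x$ with $\|x\|=R$, such that

$$\operatorname{Res}(y)\ge\Delta(y)\ge\frac R{1+\sqrt d}\qquad\text{for all } y\in E_d.$$

**Proof.** Use (3.4) with $x=\xi$ and

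$$h^2=\frac{R^2}{d+\sqrt d},\qquad\rho^2=\sqrt d\,h^2.\tag{3.5}$$

Then $\|x\|^2=dh^2+\rho^2=R^2$. By Lemma 3.1(a), every word is the identity, $T_1$ or $T_2$. Lemma 3.1(b) and induction therefore give $E_j\subset L_j$ for $j\le d$. By Lemma 3.1(c), every $y\in L_d$ satisfies

$$\Delta(y)^2\ge\frac{h^2\sqrt d}{1+\sqrt d}=\frac{R^2}{(1+\sqrt d)^2}.\qquad∎$$

The same bound holds for methods that are not confined to the affine hull.

**Theorem 3.3.** Let $H$ be infinite-dimensional, $x\in H$, $R>0$ and $d\ge1$. For every method with $d$ rounds, there are two nonexpansive retractions of $H$ with a unique common fixed point, at distance $R$ from $x$, for which the output $y$ satisfies

$$\operatorname{Res}(y)\ge\Delta(y)\ge\frac R{1+\sqrt d}.$$

**Proof.** For the moment, let $h>0$ and $\rho\ge0$ be arbitrary. Given orthonormal vectors $f_1,\dots,f_{d+2}\in H$, define $\iota:\mathbb R^{d+2}\to H$ and $\pi:H\to\mathbb R^{d+2}$ by

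$$\iota u=x+\sum_l(u_l-\xi_l)f_l,\qquad(\pi z)_l=\xi_l+\langle z-x,f_l\rangle.$$

Put $\widetilde T_i=\iota T_i\pi$. The mapping $\iota$ is an isometry, $\pi$ is nonexpansive, and $\pi\iota$ is the identity. Hence $\widetilde T_1$ and $\widetilde T_2$ are nonexpansive retractions onto $\iota D$ and $\iota JD$, and $\widetilde T_i\widetilde T_k=\widetilde T_i$. Their only common fixed point is $\iota0$, which is at distance $\|\xi\|$ from $x=\iota\xi$.

We choose the vectors $f_l$ while the method runs, always as unit vectors orthogonal to those already chosen.

- Choose $f_{d+1}$ before the first round.
- When the points of round $j$ have been named, choose $f_j$ orthogonal to $z-x$ for every point $z$ named so far.
- When $y$ has been returned, choose $f_{d+2}$ orthogonal to $y-x$ and to $z-x$ for every named point $z$.

Each choice involves only finitely many orthogonality conditions, so it is possible. These rules ensure that

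$$\pi z\in L_{j-1}\ \text{ for every } z \text{ named in round } j,\qquad\text{and}\qquad\pi y\in L_d.\tag{3.6}$$

For $z$ named in round $j$, the point $\pi z$ is thus determined by $f_1,\dots,f_{j-1},f_{d+1}$. By Lemma 3.1(b), $T_i\pi z\in L_j$, so $\widetilde T_iz$ is determined by $f_1,\dots,f_j,f_{d+1}$. Every word is the identity, $\widetilde T_1$ or $\widetilde T_2$. Consequently, all answers in round $j$ can be given using vectors already chosen, and they agree with the final mappings.

Finally,

$$\operatorname{dist}(y,\operatorname{Fix}(\widetilde T_i))\ge\operatorname{dist}(\pi y,\operatorname{Fix}(T_i)).$$

With the parameters (3.5), the conclusion follows from (3.6) and Lemma 3.1(c). ∎

Repeating one of the two mappings extends Theorems 3.2 and 3.3 to any index set with at least two elements.

The next result shows that convex combinations alone come within a factor $1+1/\sqrt d$ of the optimal worst-case error.

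**Theorem 3.4.** Let $\{T_i\}$ be a family of nonexpansive self-mappings of $H$ with $\Omega\ne\emptyset$. Put $y_0=x$, and let $y_j$ and $r_j$ be the Chebyshev centre and radius of $O(y_{j-1})$. Then

$$y_j\in K_j,\qquad\Delta(y_j)\le r_j,\qquad\sum_{j=1}^\infty r_j^2\le R^2.$$

In particular, for every $d\ge1$, some $y\in K_d$ satisfies $\Delta(y)\le R/\sqrt d$.

**Proof.** Let $p=P_\Omega x$. The orbit $O(y_{j-1})$ lies within distance $\|y_{j-1}-p\|$ of $p$. Lemma 2.2 gives $y_j\in K_j$ by induction, and

$$r_j^2+\|y_j-p\|^2\le\|y_{j-1}-p\|^2.$$

Summing proves the bound on $\sum r_j^2$. By Lemma 2.1, the set $\overline{\operatorname{conv}}\ O(y_{j-1})$ meets every $\operatorname{Fix}(T_i)$. This set lies within $r_j$ of $y_j$, so $\Delta(y_j)\le r_j$. ∎

The examples above depend on $d$. We now determine the lower bounds that one problem can satisfy at all depths.

**Theorem 3.5.** Let $\varepsilon_1\ge\varepsilon_2\ge\cdots$ be positive numbers. The following statements are equivalent.

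(i) $\sum_d\varepsilon_d^2<\infty$.

(ii) There are two nonexpansive retractions of $\ell^2$ with $\Omega=\{0\}$, and a starting point, such that $\Delta(y)\ge\varepsilon_d$ for all $d\ge1$ and $y\in E_d$.

(iii) There are a family of nonexpansive self-mappings of a Hilbert space with $\Omega\ne\emptyset$, and a starting point, such that $\Delta(y)\ge\varepsilon_d$ for all $d\ge1$ and $y\in K_d$.

**Proof.** Since $K_d\subset E_d$, (ii) implies (iii). By Theorem 3.4, (iii) implies (i).

Assume (i). For $k\ge0$, take the mappings $T_1^{(k)},T_2^{(k)}$ and the point $x^{(k)}$ from the proof of Theorem 3.2, with parameters

$$d_k=2^{k+1},\qquad R_k=(1+\sqrt{d_k})\,\varepsilon_{2^k}.$$

Cauchy's condensation test gives

$$\sum_kR_k^2\le6\sum_k2^k\varepsilon_{2^k}^2<\infty.$$

Hence $x=(x^{(k)})$ belongs to the Hilbert sum of the spaces $\mathbb R^{d_k+2}$, which we identify with $\ell^2$. Each $T_i^{(k)}$ is nonexpansive and fixes $0$. Therefore $T_i=\bigoplus_kT_i^{(k)}$, $i=1,2$, are well-defined nonexpansive retractions, and $\Omega=\{0\}$.

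Given $d$, choose $k$ with $2^k\le d<2^{k+1}$. By Lemma 3.1 and induction on $j\le d_k$, the $k$th component of every point of $E_j$ lies in the subspace $L_j$ of that block. Lemma 3.1(c), applied in this block, gives

$$\Delta(y)\ge\frac{R_k}{1+\sqrt{d_k}}=\varepsilon_{2^k}\ge\varepsilon_d\qquad(y\in E_d).\qquad∎$$

## 4. Applications

One way to apply the theorems of [1] to a general family is to replace it by a sequence $\{S_n\}$ that satisfies $(*)$ and has the same common fixed points. For one mapping, Cesàro means do this at depth one. For two mappings, no bounded depth suffices in general, even if $(*)$ is required at only one point.

**Theorem 4.1.** There are two nonexpansive retractions of $\ell^2$ with $\Omega=\{0\}$, and a point $x$, with the following property. Let $S_1,S_2,\dots$ be nonexpansive self-mappings of $\ell^2$ such that $\bigcap_n\operatorname{Fix}(S_n)=\Omega$ and

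$$\lim_{n\to\infty}\|S_nx-S_i(S_nx)\|=0\qquad\text{for every } i.$$

Then, for each $d$, only finitely many indices $n$ satisfy $S_nx\in E_d$.

**Proof.** Take the example of Theorem 3.5(ii) with $\varepsilon_d=1/d$. Suppose that $S_nx\in E_d$ for infinitely many $n$, where we may assume $d\ge1$. Since $\|S_nx\|\le\|x\|$, a subsequence of these points converges weakly to some $y\in E_d$. By demiclosedness, every $S_i$ fixes $y$. Thus $y\in\Omega$, which contradicts $\Delta(y)\ge1/d$. ∎

We next consider the speed of the schemes in [1]. A constant sequence $S_n=S$ satisfies $(*)$ exactly when $S$ is a retraction, so the mappings of Section 3 are admissible there.

In the notation of [1], take $C=H$, $F=0$, $A=0$ and $S_n=S$. Let $B$ be 1-inverse-strongly monotone, that is, $\langle Bz-Bz',z-z'\rangle\ge\|Bz-Bz'\|^2$ for all $z,z'$. The problem of [1] becomes that of finding a point of $\operatorname{Fix}(S)\cap B^{-1}(0)$. With $r_k=1$ and $\beta_k=1/2$, its weakly convergent scheme reads

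$$x_1=x,\qquad x_{k+1}=\tfrac12x_k+\tfrac12S(x_k-Bx_k).\tag{4.1}$$

**Theorem 4.2.** Let $x\in H$, $R>0$ and $n\ge1$. Consider pairs consisting of a nonexpansive retraction $S$ of $H$ and a 1-inverse-strongly monotone mapping $B:H\to H$, such that $\operatorname{Fix}(S)\cap B^{-1}(0)$ is nonempty and at distance $R$ from $x$. Put $e(y)=\|y-Sy\|+\|By\|$.

(i) For every such pair, scheme (4.1) satisfies $\min_{1\le k\le n}e(x_k)\le\sqrt{12}\,R/\sqrt n$.

(ii) Let $H$ be infinite-dimensional. For every deterministic method that knows $B$ completely and evaluates $S$ at finitely many points in each of $n$ rounds, there is such a pair for which its output satisfies $e(y)\ge R/\sqrt{n+1}$.

**Proof.** (i) Let $p$ be the solution nearest to $x$, and put $u_k=x_k-Bx_k$. Since $Bp=0$, we have $\|u_k-p\|^2\le\|x_k-p\|^2-\|Bx_k\|^2$. The parallelogram law then gives

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\tfrac12\|Bx_k\|^2-\tfrac14\|x_k-Su_k\|^2.$$

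On the other hand, by the Cauchy–Schwarz inequality,

$$e(x_k)^2\le\big(\|x_k-Su_k\|+2\|Bx_k\|\big)^2\le12\big(\tfrac14\|x_k-Su_k\|^2+\tfrac12\|Bx_k\|^2\big).$$

Hence $\sum_ke(x_k)^2\le12R^2$.

(ii) Use the construction in the proof of Theorem 3.3 with $d=n+1$, $\rho=0$ and $h=R/\sqrt{n+1}$. Put

$$S=\widetilde T_1,\qquad Bz=\langle z-x,f_{d+1}\rangle f_{d+1}.$$

The mapping $B$ is 1-inverse-strongly monotone. It can be disclosed at the start, because $f_{d+1}$ is chosen first. The only solution is $\iota0$, at distance $R$ from $x$.

Treat the output $y$ as a point named in round $n+1$. By (3.6), $\pi y\in L_{d-1}$, so Lemma 3.1(b) gives $\langle Sy-x,f_{d+1}\rangle=h$. With $b=\langle y-x,f_{d+1}\rangle$, we conclude that $e(y)\ge|h-b|+|b|\ge h$. ∎

If moreover $B=0$, $\alpha_k=0$ and $\beta_k=1$, the strongly convergent scheme of [1] reduces to

$$\begin{cases}x_1=x,\\ C_k=\{z\in H:\|Sx_k-z\|\le\|x_k-z\|\},\\ Q_k=\{z\in H:\langle x_k-z,\,x-x_k\rangle\ge0\},\\ x_{k+1}=P_{C_k\cap Q_k}x.\end{cases}\tag{4.2}$$

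It computes the metric projection onto $\operatorname{Fix}(S)$ from a nonexpansive retraction onto that set. Its order is also optimal.

**Theorem 4.3.** Let $x\in H$, $R>0$ and $n\ge1$. Consider nonexpansive retractions $S$ of $H$ with $\operatorname{dist}(x,\operatorname{Fix}(S))=R$, and put $w=P_{\operatorname{Fix}(S)}x$.

(i) For every such $S$, scheme (4.2) satisfies $\|x_{n+1}-w\|\le4R/\sqrt n$.

(ii) Let $H$ be infinite-dimensional. For every method with $n$ rounds, there is such an $S$ for which its output satisfies $\|y-w\|\ge R/(2\sqrt{n+1})$.

**Proof.** (i) We have $\operatorname{Fix}(S)\subset C_k$ and $Q_1=H$. The characterization of projections gives $C_k\cap Q_k\subset Q_{k+1}$. By induction, the scheme is well defined and $\operatorname{Fix}(S)\subset C_k\cap Q_k$ for all $k$.

Put $g_k=R^2-\|x_k-x\|^2$. Since $w$ and $x_{k+1}$ belong to $Q_k$,

$$g_k\ge\|x_k-w\|^2,\qquad g_k-g_{k+1}\ge\|x_{k+1}-x_k\|^2.$$

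Since $x_{k+1}\in C_k$ and $Sx_k\in\operatorname{Fix}(S)$,

$$2\|x_{k+1}-x_k\|\ge\|x_k-Sx_k\|\ge R-\|x_k-x\|\ge\frac{g_k}{2R}.$$

Thus $g_{k+1}\le g_k-g_k^2/(16R^2)$. As long as $g_{k+1}>0$, this implies $1/g_{k+1}\ge1/g_k+1/(16R^2)$. Therefore $g_{n+1}\le16R^2/n$.

(ii) Use the construction in the proof of Theorem 3.3 with $S=\widetilde T_1$ and

$$d=n,\qquad\theta=\frac1{2(n+1)},\qquad h=\frac R{\sqrt{1-\theta}},\qquad\rho=h\sqrt{n+1}.$$

Let $v=(h,\dots,h,h,\rho)$ and $u=(1-\theta)v\in D$. Then $\xi-u=\theta v-he_{d+1}$. Every $z\in D$ satisfies

$$\langle v,z\rangle\le(n+1)hz_{d+1}+\frac{\rho^2}hz_{d+1}=\frac{hz_{d+1}}\theta,$$

with equality for $z=u$. Hence $\langle\xi-u,z-u\rangle\le0$ on $D$, which means that $u=P_D\xi$.

It follows that $w=\iota u$ and $\|x-w\|^2=h^2(1-\theta)=R^2$. By (3.6), the last coordinate of $\pi y$ is $\rho$. Therefore

$$\|y-w\|\ge\|\pi y-u\|\ge\theta\rho=\frac h{2\sqrt{n+1}}\ge\frac R{2\sqrt{n+1}}.\qquad∎$$

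**Remark 4.1.**

(i) Theorem 3.3 applies in particular to deterministic algorithms with $d$ evaluations. In infinite dimensions, the order $1/d$ available for one nonexpansive mapping [10,11] and for two metric projections [12] is therefore unavailable for two nonexpansive retractions.

(ii) For two nonexpansive retractions, the elementary scheme $y_0=x$, $y_j=\frac12(T_1y_{j-1}+T_2y_{j-1})$ already has the asymptotically optimal constant. Indeed, with $r_j=\frac12\|T_1y_{j-1}-T_2y_{j-1}\|$ we have $\Delta(y_j)\le r_j$, and the parallelogram law gives $\sum r_j^2\le R^2$. Among $y_1,\dots,y_d$, the iterate with the smallest $r_j$ has $\Delta(y_j)\le R/\sqrt d$.

(iii) Theorem 4.1 shows that $(*)$ can require unbounded nesting, but the nesting need not come from the W-mapping. For a countable family, the mapping $M=\sum_{i\ge1}2^{-i}T_i$ has fixed point set $\Omega$ [18]. Its Cesàro means $S_n$ satisfy $(*)$ and have common fixed point set $\Omega$ by [1, Lemma 4.1], and $S_nx\in K_{n-1}$.

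(iv) The exact constant has been determined for $\Delta$. For $\operatorname{Res}$, Theorems 3.1–3.3 determine the optimal value within a factor of two. Theorems 3.2 and 3.5 cover randomized schemes whose output lies in $E_d$, but we make no claim about randomized methods that leave the affine hull.
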